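\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of the Exact Difference Prophet Inequality\\
for Randomized Single-Threshold Rules\\
with I.I.D.\ Observations in $[0,1]$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One of $n\ge2$ independent observations from a known law on $[0,1]$ is to
be selected by a rule that uses a single threshold, breaks ties at random,
and takes the last observation if it has accepted no other. Kleiner
recently determined the largest possible gap between the expected maximum
and the expected reward of the best such rule, by solving a zero-sum game
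of Goldenshluger, Malinovsky and Zeevi. We give a short proof of this
theorem, including the explicit saddle point. The payoff of the game is the
error made when $y^n$ is interpolated by two chords. Lowering the chords
until they become tangents gives one identity, from which both saddle
inequalities follow by the arithmetic--geometric mean inequality, without
coupling or differentiation. The chords also give short proofs of Kleiner's
asymptotic expansion of the sharp constants and of their strict increase
with $n$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A single-threshold rule asks only one question about each observation,
namely whether it passes the threshold. If some observation passes, then so
does the selected one, just as for a prophet who knows the whole sequence.
The rule loses ground because it makes no distinction among the
observations that pass, or among those that fail. The difference prophet
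inequality measures how much this can cost when the threshold is chosen as
well as possible.

We work with $n\ge2$ independent observations from one known distribution
on $[0,1]$. Ties at the threshold are settled by independent coins, and the
last observation must be taken if it is reached. The quantity of interest,
$v_n$, is the expected advantage of the prophet over the best such rule,
maximized over the distribution.

Sharp additive bounds for general stopping rules go back to Hill and
Kertz~\cite{HK81,HK82}, and the comparison of threshold rules with the
prophet to Samuel-Cahn~\cite{SC84}. Allaart~\cite{Allaart} found the
minimax additive loss for Poisson arrivals when the threshold may not
depend on the law. In the present model, Goldenshluger, Malinovsky and
Zeevi~\cite{GMZ} showed that $v_n$ is the value of a game on the unit
square, and Kleiner~\cite[Theorem~5.1]{Kleiner} solved that game. Kleiner's
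proof is the only one we know of. It couples every rule to a quantile rule,
derives a tail integral, and makes the kernel convex by a change of
variable, which specializes a construction of Jiang, Ma and
Zhang~\cite{JMZ}. It then maximizes the two branches of the kernel,
differentiates the maxima to locate their crossing, and shows that a
stationary point of a mixed payoff is a global minimum.

We prove the same theorem, for every $n\ge2$ and with the same scalar
equation and saddle point, by a shorter argument. The only inequality it
uses is the one between the arithmetic and geometric means. It takes no
derivative, constructs no coupling, and assumes no result of the papers
above. The theorems and constants below are Kleiner's; our contribution is
in the proofs.

The proof starts from a picture. If $y$ is the probability that an
observation is at most $t$, then the prophet's reward is at most $t$ with
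probability $y^n$. For a rule that rejects an observation with probability
$x$, the corresponding probability is the piecewise linear interpolant of
$y^n$ with nodes $0,x,1$. We choose the middle node so that the two chords,
lowered by the same amount, become tangents. That amount is $v_n$, and the
points of tangency support the optimal strategy of the adversary.

Several ingredients are borrowed. Splitting the reward at the threshold is
classical; see \cite{SC84} and \cite[Theorem~1]{GMZ}. Equalizing the errors
on adjacent pieces is standard in piecewise linear approximation, and the
gap between a curve and its chord is balanced against a second loss in
\cite[Theorem~4.4]{Allaart}. From \cite{Kleiner} we take the observation
that the kernel is the larger of its two branches, and the passage from a
two-point strategy to a three-point law. Our use of the mean inequality in
the lower bound is a pointwise form of the concavity of fractional powers
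on which the convexification in \cite{Kleiner} rests.

Sections~\ref{sec:setting}--\ref{sec:saddle} contain the whole proof of the
main theorem. The later sections are supplements.
Section~\ref{sec:stopping} reads off the optimal rule and the uniqueness
statements. Sections~\ref{sec:asympt} and~\ref{sec:uniform} use the chords
to shorten the asymptotic analysis and the comparison of horizons.

\section{Threshold rules and the chord form of the kernel}\label{sec:setting}

Fix $n\ge2$, and let $X_1,\ldots,X_n$ be independent with a common
distribution function $F$ supported on $[0,1]$. A randomized
single-threshold rule $\tau$, or simply a rule, is given by
$\theta,p\in[0,1]$. At a time $i<n$ it stops if $X_i>\theta$, continues if
$X_i<\theta$, and stops with probability $p$, using an independent coin, if
$X_i=\theta$. At time $n$ it always stops. The regret and its sharp
worst-case value are
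\[
 R_n(\tau;F):=\mathbb E\max_{i\le n}X_i-\mathbb EX_\tau,
 \qquad
 v_n:=\sup_F\inf_\tau R_n(\tau;F).
\]
A law attaining the supremum is called least favorable. The rejection
probability of the rule is
\[
 x:=pF(\theta-)+(1-p)F(\theta).
\]
For every $F$, each $x\in[0,1]$ is the rejection probability of some rule,
because $\theta=\inf\{t\in[0,1]:F(t)\ge x\}$ satisfies
$F(\theta-)\le x\le F(\theta)$.

The difference game of \cite{GMZ} has the kernel
\[
 A_n(x,y):=
 \begin{cases}
 y(x^{n-1}-y^{n-1}),&0\le y<x\le1,\\[1mm]
 (1-y)\sum_{k=1}^{n-1}(y^k-x^k),&0\le x\le y\le1.
 \end{cases}
\]
The minimizer draws $x$ from a probability measure $\lambda$, the adversary
draws $y$ from a probability measure $\mu$, and the payoff is
$\bar A_n(\lambda,\mu):=\iint A_n\,\mathrm d\lambda\,\mathrm d\mu$. We
write $\delta_u$ for the unit mass at $u$.

Put $S(x):=1+x+\cdots+x^{n-1}$. Since $(1-y)S(y)=1-y^n$, the function
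$y\mapsto y^n+A_n(x,y)$ equals $x^{n-1}y$ on $[0,x]$ and $1-(1-y)S(x)$ on
$[x,1]$. These are the chords of the curve $y^n$ over the two intervals.
The two lines meet at $(x,x^n)$ and the second is steeper, so
\begin{equation}\label{eq:chords}
 A_n(x,y)=\max\bigl\{x^{n-1}y,\ 1-(1-y)S(x)\bigr\}-y^n .
\end{equation}
Each chord corresponds to the reward levels on one side of the threshold.
Separating these two cases gives the regret of an arbitrary rule directly.

\begin{lemma}[Regret of a threshold rule]\label{lem:regret}
If $\tau$ has rejection probability $x$ under $F$, then
\[
 R_n(\tau;F)=\int_0^1A_n(x,F(t))\,\mathrm dt.
\]
\end{lemma}

\begin{proof}
Let $y=F(t)$. If $t<\theta$, then $y\le x$, and a value at most $t$ can be
selected only at time $n$. Hence $\mathbb P(X_\tau\le t)=x^{n-1}y$. If
$t\ge\theta$, then $y\ge x$, and a value above $t$ is selected whenever it
is reached. Hence
$\mathbb P(X_\tau>t)=\sum_{i=1}^nx^{i-1}(1-y)=(1-y)S(x)$. In both cases
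$\mathbb P(X_\tau\le t)=y^n+A_n(x,y)$, whereas
$\mathbb P(\max_iX_i\le t)=y^n$. Subtract and integrate over $t$.
\end{proof}

\section{Tangents parallel to the two chords}\label{sec:tangents}

The arithmetic--geometric mean inequality for $k$ copies of $u^m$ and
$m-k$ copies of $1$ states that
\begin{equation}\label{eq:amgm}
 \frac{u^k-1}{k}\le\frac{u^m-1}{m}
 \qquad(u\ge0,\ 1\le k\le m),
\end{equation}
with equality only if $k=m$ or $u=1$. The height of the curve $y^n$ above
its tangent at $c$ is
\[
 g_c(y):=y^n-nc^{n-1}y+(n-1)c^n.
\]
For $c>0$ and $y\ge0$, the case $k=1$, $m=n$, $u=y/c$ of \eqref{eq:amgm}
gives
\begin{equation}\label{eq:gap}
 g_c(y)\ge0,\qquad\text{with equality exactly when }y=c.
\end{equation}

The tangents parallel to the two chords touch the curve at the points
$a(x),b(x)\in[0,1]$ defined by
\begin{equation}\label{eq:ab}
 n\,a(x)^{n-1}=x^{n-1},\qquad n\,b(x)^{n-1}=S(x).
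\end{equation}
The distance from each chord down to its tangent can be read at the outer
end of the chord. The two distances are therefore equal when
$g_{a(x)}(0)=g_{b(x)}(1)$. With $\alpha_n:=(1-1/n)\,n^{-1/(n-1)}$, this
condition is
\begin{equation}\label{eq:scalar}
 \alpha_nx^n
 =1-\frac{S(x)}n\left[n-(n-1)\left(\frac{S(x)}n\right)^{1/(n-1)}\right],
\end{equation}
which is the scalar equation of \cite{Kleiner}.

\begin{lemma}[Tangents at equal distance]\label{lem:tangents}
Equation~\eqref{eq:scalar} has exactly one root $\xi=\xi_n$ in $(0,1)$.
Put $a=a(\xi)$, $b=b(\xi)$ and $q_n=\alpha_n\xi^n$. Then $0<a<\xi<b<1$,
and for all $y$,
\begin{equation}\label{eq:tangents}
 \xi^{n-1}y-y^n=q_n-g_a(y),
 \qquad
 1-(1-y)S(\xi)-y^n=q_n-g_b(y).
\end{equation}
\end{lemma}

\begin{proof}
The number $g_c(1)=1-c^n-nc^{n-1}(1-c)$ is the probability that at least
two of $n$ independent uniform variables on $[0,1]$ exceed $c$. As $x$ runs
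from $0$ to $1$, the point $b(x)$ increases from $b(0)<1$ to $1$. Thus the
right side of \eqref{eq:scalar} decreases continuously from a positive
value to $0$, while the left side increases strictly from $0$. This gives
the unique root. The ordering follows from \eqref{eq:ab} and
$n\xi^{n-1}<S(\xi)<n$.

By \eqref{eq:ab}, the two sides of each identity in \eqref{eq:tangents}
differ by a constant. Since $q_n=g_a(0)=g_b(1)$, the first identity holds
at $y=0$ and the second at $y=1$.
\end{proof}

\section{The saddle point at a finite horizon}\label{sec:saddle}

The adversary will use the two points of tangency. Their weights are
defined through the positive numbers
\[
 P:=(n-1)a\xi^{n-2},\qquad
 Q:=(1-b)\sum_{k=1}^{n-1}k\xi^{k-1},\qquad
 \rho:=\frac P{P+Q}.
\]
Let $\mu^*:=(1-\rho)\delta_a+\rho\delta_b$, and let $F^*$ be the law with
masses $a$, $b-a$, $1-b$ at the points $0$, $1-\rho$, $1$. In
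\cite{Kleiner} the numbers $\xi,a,b,\rho$ are denoted by
$x_n^*,y_{-,n}^*,y_{+,n}^*,\rho_n$.

\begin{theorem}[Exact solution; {\cite[Theorem~5.1]{Kleiner}}]\label{thm:exact}
Let $n\ge2$, and let $\xi$ be the unique root of \eqref{eq:scalar} in
$(0,1)$. Then
\[
 v_n=q_n=\alpha_n\xi^n .
\]
Moreover, $(\delta_\xi,\mu^*)$ is a saddle point of the difference game:
for all probability measures $\lambda,\mu$ on $[0,1]$,
\begin{equation}\label{eq:saddle}
 \bar A_n(\delta_\xi,\mu)\le q_n\le\bar A_n(\lambda,\mu^*).
\end{equation}
\end{theorem}

\begin{proof}
Substituting \eqref{eq:tangents} into \eqref{eq:chords} gives, for all
$x,y\in[0,1]$,
\begin{equation}\label{eq:identity}
 A_n(x,y)-q_n=\max\Bigl\{
 y\bigl(x^{n-1}-\xi^{n-1}\bigr)-g_a(y),\
 (1-y)\bigl(S(\xi)-S(x)\bigr)-g_b(y)\Bigr\}.
\end{equation}
Take $x=\xi$. By \eqref{eq:gap},
\begin{equation}\label{eq:upper}
 A_n(\xi,y)\le q_n,\qquad\text{with equality exactly when }y\in\{a,b\}.
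\end{equation}

Now let $x\in[0,1]$ be arbitrary, and put $u=x/\xi$ and
$h=\xi(u^{n-1}-1)/(n-1)$. Use the first entry of \eqref{eq:identity} at
$y=a$, and the second entry at $y=b$. By \eqref{eq:amgm} with $m=n-1$,
\begin{align}
 A_n(x,a)-q_n&\ge a\xi^{n-1}(u^{n-1}-1)=Ph,\notag\\
 A_n(x,b)-q_n&\ge-(1-b)\sum_{k=1}^{n-1}\xi^k(u^k-1)\ge-Qh.\label{eq:atb}
\end{align}
Since $(1-\rho)P=\rho Q$, the terms in $h$ cancel on averaging:
\begin{equation}\label{eq:lower}
 (1-\rho)A_n(x,a)+\rho A_n(x,b)\ge q_n .
\end{equation}
Integrating \eqref{eq:upper} and \eqref{eq:lower} proves
\eqref{eq:saddle}.

Finally, apply Lemma~\ref{lem:regret}. Under any $F$, a rule with rejection
probability $\xi$ has regret at most $q_n$ by \eqref{eq:upper}. The
distribution function $F^*$ equals $a$ on $[0,1-\rho)$ and $b$ on
$[1-\rho,1)$. Under $F^*$, the regret of every rule is therefore given by
the left side of \eqref{eq:lower}, and is at least $q_n$. Hence $v_n=q_n$.
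\end{proof}

\section{Universal rule and least-favorable law}\label{sec:stopping}

The last paragraph of the proof shows that the rejection probability $\xi$
guarantees regret at most $v_n$ under every law, and that $F^*$ is least
favorable. Under $F^*$ the corresponding rule has threshold $1-\rho$ and
tie probability $(b-\xi)/(b-a)$. The uniqueness statements follow from the
cases of equality. For the adversary we repeat the argument of
\cite{Kleiner}.

\begin{corollary}[Uniqueness; {\cite[Remark~5.3 and Corollary~6.3]{Kleiner}}]
For $n\ge2$, the only optimal strategy of the adversary is $\mu^*$, and the
only least-favorable law is $F^*$. For $n\ge3$, the only optimal strategy
of the minimizer is $\delta_\xi$.
\end{corollary}

\begin{proof}
An optimal $\mu$ satisfies $\int A_n(x,y)\,\mathrm d\mu(y)\ge q_n$ for all
$x$. Taking $x=\xi$ and using \eqref{eq:upper}, we get
$\mu=(1-w)\delta_a+w\delta_b$ for some $w$. On $(a,b)$ the integral is then
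a polynomial in $x$ with a minimum at $\xi$. Its slope there is
$(1-w)P-wQ$, so $w=\rho$.

Let $F$ be least favorable and let $T$ be uniform on $[0,1]$. Every $x$ is
a rejection probability, so Lemma~\ref{lem:regret} shows that the law of
$F(T)$ is optimal for the adversary. Thus $F$ equals $a$ and $b$ on subsets
of $[0,1]$ of measures $1-\rho$ and $\rho$. Being nondecreasing and right
continuous, it is $F^*$.

If $n\ge3$ and $x\ne\xi$, the estimate of the term $k=1$ in \eqref{eq:atb}
is strict. Then \eqref{eq:lower} is strict as well, and
$\bar A_n(\lambda,\mu^*)>q_n$ for every $\lambda\ne\delta_\xi$.
\end{proof}

\section{Asymptotics for large horizons}\label{sec:asympt}

The distance from the second chord to its tangent can also be read at the
inner node $\xi$. Because $y^n$ is homogeneous, this splits the scalar
equation into two equations that can be solved one after the other. No
limiting game is then needed. Write $s_n:=-n\log\xi_n$.

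\begin{lemma}[Splitting the scalar equation]\label{lem:split}
For $n\ge2$, the ratio $z:=b/\xi>1$ satisfies
\begin{equation}\label{eq:split}
 z^{n-1}\bigl[n-(n-1)z\bigr]=1-\alpha_n,
 \qquad
 z^{n-1}=\frac1n\sum_{j=0}^{n-1}e^{js_n/n}.
\end{equation}
\end{lemma}

\begin{proof}
At $y=\xi$, the second identity in \eqref{eq:tangents} says that
$g_b(\xi)=\alpha_n\xi^n$. Division by $\xi^n$ gives the first equation. The
second is $nb^{n-1}=S(\xi)$ divided by $n\xi^{n-1}$.
\end{proof}

The function
\[
 \psi(s):=\log\frac{e^s-1}s=\log\int_0^1e^{st}\,\mathrm dt
\]
has positive derivative and maps $(0,\infty)$ onto itself, so it has a
smooth inverse. Let $r_*:=\psi^{-1}(1)=1.7507\ldots$, the positive root of
$e^r=er+1$, and put
\[
 c_*:=e^{-r_*}=0.1736\ldots,\qquad
 \rho_*:=\frac{r_*}{1+e(r_*-1)},\qquad
 \gamma_*:=1-\rho_*+\frac{e\rho_*(r_*-1)}2 .
\]

\begin{theorem}[Expansion of the constants; {\cite[Theorem~7.1]{Kleiner}}]\label{thm:asympt}
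As $n\to\infty$,
\begin{align*}
 s_n&=r_*-\frac{\rho_*\log n+1-\gamma_*}n
      +O\!\left(\frac{(\log n)^2}{n^2}\right),\\
 v_n&=c_*\left[1-\frac{(1-\rho_*)\log n+\gamma_*}n
      +O\!\left(\frac{(\log n)^2}{n^2}\right)\right].
\end{align*}
\end{theorem}

\begin{proof}
Put $\varepsilon:=1-\alpha_n=(\log n+1)/n+O((\log n)^2/n^2)$, and note that
$1/n=O(\varepsilon)$. Write $z=1+w/(n-1)$ and $\kappa=z^{n-1}>1$. The first
equation in \eqref{eq:split} becomes $1-w=\varepsilon/\kappa$. Hence
$0<1-w<\varepsilon$ and
\[
 \log\kappa=w-\frac{w^2}{2(n-1)}+O(n^{-2})
 =1-\frac\varepsilon\kappa-\frac1{2n}+O(\varepsilon^2).
\]
In particular $\kappa=e+O(\varepsilon)$, so we may replace
$\varepsilon/\kappa$ by $\varepsilon/e$ in this formula.

The second equation in \eqref{eq:split} and the mean inequality give
$\kappa\ge e^{s_n(n-1)/(2n)}$, so $s_n$ is bounded. Summing the geometric
series in the same equation gives
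\[
 \log\kappa=\psi(s_n)-\psi(s_n/n)=\psi(s_n)-\frac{s_n}{2n}+O(n^{-2}).
\]
Comparing the two expansions, we obtain
\[
 \psi(s_n)=1-\frac\varepsilon e+\frac{s_n-1}{2n}+O(\varepsilon^2).
\]
Now $\psi'(r_*)=(er_*+1)/(er_*)-1/r_*=1/(e\rho_*)$. Applying $\psi^{-1}$
yields first $s_n=r_*+O(\varepsilon)$, and then
\[
 s_n=r_*-\rho_*\varepsilon+\frac{e\rho_*(r_*-1)}{2n}+O(\varepsilon^2).
\]
This is the first assertion. The second follows from
$v_n=(1-\varepsilon)e^{-s_n}$.
\end{proof}

\section{Comparison of horizons and a uniform bound}\label{sec:uniform}

As in \cite[Section~8]{Kleiner}, we compare two horizons while holding
$x^n$ and $y^n$ fixed. In terms of chords, the comparison is a consequence
of concavity and treats both branches at once.

\begin{lemma}[Comparison of kernels]\label{lem:comparison}
Let $N>n\ge2$ and $\phi(y)=y^{n/N}$. If $x,y\in(0,1)$ and $y\ne x$, then
\[
 A_n(x,y)<A_N(\phi(x),\phi(y)).
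\]
\end{lemma}

\begin{proof}
Write $y=(1-t)y_0+ty_1$, where $0<t<1$ and $y_0<y_1$ are consecutive nodes
among $0,x,1$. Since $\phi$ is strictly increasing and strictly concave,
$\phi(y)=(1-t')\phi(y_0)+t'\phi(y_1)$ with $t<t'<1$. As $\phi(u)^N=u^n$,
the chord form of the two kernels gives
\[
 A_N(\phi(x),\phi(y))-A_n(x,y)=(t'-t)(y_1^n-y_0^n)>0.\qedhere
\]
\end{proof}

\begin{proposition}[Strict increase and an explicit rule;
{\cite[Section~8]{Kleiner}}]
We have $v_2<v_3<\cdots<c_*$. For every $n\ge2$ and every law on $[0,1]$,
a rule with rejection probability $e^{-r_*/n}$ has regret at most $c_*$.
\end{proposition}

\begin{proof}
Let $N>n$ and $x=e^{-s_N/n}$, so that $\phi(x)=\xi_N$. The kernel
$A_n(x,\cdot)$ vanishes at the nodes $0,x,1$. At all other points,
Lemma~\ref{lem:comparison} and \eqref{eq:upper} for the horizon $N$ apply.
Therefore
\[
 A_n(e^{-s_N/n},y)<v_N\qquad\text{for all }y\in[0,1].
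\]
With \eqref{eq:lower} this gives $v_n<v_N$. By Theorem~\ref{thm:asympt},
$v_N\to c_*$ and $s_N\to r_*$ as $N\to\infty$. Hence $v_n<c_*$ and
$A_n(e^{-r_*/n},y)\le c_*$ for all $y$. Lemma~\ref{lem:regret} turns the
last inequality into the bound on the regret.
\end{proof}

\section{Discussion}

Each part of the finite-horizon solution can be seen in the graph of $y^n$.
The optimal quantile is the node of the best interpolation by two chords in
the uniform norm, the sharp constant is the error of that interpolation,
and the two levels of the least-favorable distribution function are the
points of tangency. The upper bound is \eqref{eq:amgm} with exponents $1$
and $n$. The lower bound is the same inequality with exponents $k$ and
$n-1$.

The picture depends on the conventions of the model. The observations must
be independent and identically distributed, the threshold and tie
probability must not change with time, and the first chord comes from the
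compulsory last selection. We make no claim about other conventions. For
numerical tables and the asymptotics of the least-favorable law, which we
have not revisited, see \cite{Kleiner}.

\begin{thebibliography}{9}

\bibitem{Allaart}
P.~C. Allaart,
Prophet inequalities for i.i.d.\ random variables with random arrival
times, arXiv:math/0611664.

\bibitem{GMZ}
A.~Goldenshluger, Y.~Malinovsky and A.~Zeevi,
Optimal single threshold stopping rules and sharp prophet inequalities,
arXiv:2404.12949.

\bibitem{HK81}
T.~P. Hill and R.~P. Kertz,
Additive comparisons of stop rule and supremum expectations of uniformly
bounded independent random variables,
\emph{Proc. Amer. Math. Soc.} \textbf{83} (1981), 582--585.

\bibitem{HK82}
T.~P. Hill and R.~P. Kertz,
Comparisons of stop rule and supremum expectations of i.i.d.\ random
variables, \emph{Ann. Probab.} \textbf{10} (1982), 336--345.

\bibitem{JMZ}
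J.~Jiang, W.~Ma and J.~Zhang,
Tightness without counterexamples: a new approach and new results for
prophet inequalities, arXiv:2205.00588.

\bibitem{Kleiner}
I.~Kleiner,
Exact finite-horizon difference prophet inequalities for randomized
single-threshold rules, arXiv:2611.38122.

\bibitem{SC84}
E.~Samuel-Cahn,
Comparison of threshold stop rules and maximum for independent nonnegative
random variables, \emph{Ann. Probab.} \textbf{12} (1984), 1213--1216.

\end{thebibliography}

\end{document}
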